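# The Self-Fulfilling Winner's Curse: Naive Collusion from Independent Price Tests on a Fine Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent randomization and noisy demand are usually seen as safeguards against collusion by bandit pricing algorithms. We show that on a fine price grid they can produce it, and we compute the resulting price. Each of $n$ firms tests each of $K$ prices about $c\log K$ times, in its own random order. The tests end on a common date. Each firm then charges the price with its highest average profit so far, and keeps updating. Firms see only their own profits, which carry independent Gaussian shocks. Suppose demand is symmetric and linear, tests are centered on the Nash price, and $c$ is at least an explicit threshold $c^*$. We prove that, with probability tending to one as $K\to\infty$, prices freeze forever near a supracompetitive price that solves a single equation. At $c=c^*$ this is the monopoly price, provided that price is in the tested range. For $c\ge c^*$ the overcharge rises with demand noise. It decays only like $c^{-1/2}$ in test length and $n^{-1/3}$ in the number of firms. The result follows from a lock-in theorem for continuous games under four explicit conditions, which we also verify for a class of asymmetric duopolies. Shorter tests, $c<c^*$, are not covered.

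## 1 Introduction

Douglas, Provost and Sundararajan (2024), henceforth DPS, ask when bandit algorithms that know nothing of their competitors end up at collusive outcomes. They call this *naive collusion*. In the Prisoner's Dilemma they trace it to synchronicity in experimentation. Identical deterministic learners experiment in lockstep and collude. For learners that begin with independent random tests, the probability of collusion is exponentially small in the length of the tests.

Sellers, however, choose among many prices. In a simulation with 100 prices, DPS find that shorter tests tend to end in higher prices. This raises a question that a two-price model cannot answer: when firms test many prices independently, what price do they end up charging?

We answer this question in the limit of a fine grid. Let firm $i$ face demand $A-p_i+b\bar p_{-i}$ plus an independent Gaussian shock, where $\bar p_{-i}$ is its rivals' average price. Each firm tests each of $K$ prices $r\sim c\log K$ times, and all firms then turn greedy on the same date. Let $\pi(p)$ be a firm's profit when everyone charges $p$. Let $I$ be the large-deviation rate function of the random part of demand during the tests. For tests centered on the Nash price and $c\ge c^*$, we prove that prices freeze near the solution of

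$$
c\,\Big[\,n\,I(bp)-(n-1)\,I\big(2\sqrt{\pi(p)}-A\big)\Big]=1 .
$$

This price is strictly above Nash. The firms have no shared randomness, no optimistic initial values and no view of rival prices.

The mechanism begins with the winner's curse. Among many tested prices, the one that looks best has an inflated estimate. A greedy firm keeps a price only while it delivers that inflated profit. The firm is disappointed, moves to its next lucky price, and continues down its list. Its rivals do the same. No firm can meet its target alone, so the search stops only when they all happen to try high prices together. Their estimates are then confirmed. When $c$ is large, each firm earns, to first order, the whole amount by which it first overestimated its profit.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the general theorem, and Section 5 derives the price formula. Section 6 discusses extensions, policy and open cases. Proofs are in the Appendix.

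## 2 Related Work

Calvano et al. (2020) found reward and punishment schemes in simulations of Q-learning. Later work showed that high prices need no such schemes. Hansen, Misra and Pai (2021) show that UCB sellers synchronize their experiments. Their theory is for noiseless demand, and in their simulations enough noise restores competition. DPS extend the noiseless result to symmetric deterministic bandits. Banchio and Mantegazza (2023) and Lambin (2024) study related linkages between memoryless Q-learners. In the other direction, Bichler, Durmann and Oberlechner (2024) prove competitive outcomes for mean-based algorithms such as Exp3.

The closest recent result is due to Baek, Farias and Wu (2026). Their firms experiment independently and then price greedily from a regression that omits rivals. Prices become supracompetitive when the experiments are centered at similar prices on the same side of Nash. When the experiments are centered at Nash, their limit is Nash. For related regression learners, Wu and Zeevi (2026) obtain competition under persistent exploration, and Light and Wang (2026) tie higher prices to correlated experiments. Our firms fit no demand curve. Our effect comes from the tail of the sampling error, so it is present even for centered tests.

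Several ingredients are known. Smith and Winkler (2006) analyze the upward bias of the best of many estimates. Counting such estimates by their exponents is the method of the random energy model (Derrida, 1981). Bayati et al. (2020) analyze a single many-armed greedy learner through the ruin of a random walk, and Gilboa and Schmeidler (1996) study choice by cumulative surplus over an aspiration. Aspirations and optimism can support cooperation (Karandikar et al., 1998; Stimpson, Goodrich and Walters, 2001; Asker, Fershtman and Pakes, 2022). In that work they are built into the learner. Our contribution is to derive them from unbiased tests and to solve the joint search that follows.

## 3 Setting

### 3.1 The Pricing Game

There are $n\ge2$ firms. Firm $i$ chooses among $K$ equally spaced prices spanning a nondegenerate compact interval $P_i$. At profile $p$ it receives

$$R_i=u_i(p)+\sigma_i(p_i)\,\xi_i .$$

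The functions $u_i$ and $\sigma_i>0$ are continuous. The shocks are standard normal and independent across firms and rounds. A firm observes only its own prices and rewards.

### 3.2 Bandit Learning

**Definition 1 (Explore-then-greedy).** The firm first makes $r$ passes through its grid, each in an independent, uniformly random order. In every later round it charges the price with the highest average reward so far.

This is the rule in equation (2) of DPS, with tests balanced across prices. All firms start together and randomize independently. We fix the market and let

$$K\to\infty,\qquad r/\log K\to c\in(0,\infty).$$

Order $\log K$ samples per price is the standard budget for finding a nearly best arm by uniform testing (Even-Dar, Mannor and Mansour, 2006). *With high probability* means with probability tending to one.

The algorithm is asymptotically optimal against rivals whose prices are i.i.d. over time. Fix $x>0$. The best grid price has at least $r$ samples, so with high probability its estimate never falls more than $x$ below its mean. By the strong law, no price that is worse by more than $x$ is then charged infinitely often.

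### 3.3 Defining Collusion

**Definition 2 (Lock-in).** The firms *lock in at* $p^*$ if, for every $x>0$, with high probability the price profile is eventually constant and within $x$ of $p^*$.

Lock-in above the Nash prices is the many-price counterpart of learning to collude in DPS. It describes an outcome and implies no intent.

### 3.4 Aspirations and Rarity

Number the greedy rounds $t=1,2,\dots$. Let $V_{i,a}(t)$ and $N_{i,a}(t)$ be the average reward and the number of plays of price $a$ before round $t$, tests included. Ties have probability zero. Define firm $i$'s *aspiration* by

$$\ell_i(t)=\min_{s\le t}\max_a V_{i,a}(s).$$

The firm *draws* at $t$ if $t=1$ or $\ell_i(t)<\ell_i(t-1)$. A *stay* runs from one draw up to the round before the next.

**Lemma 1 (Greedy play is satisficing).** *During a stay that begins at $s$, the firm charges a single price. Its next draw occurs at the first $t>s$ at which the surplus $\sum_{k=s}^{t-1}(R_{i,k}-\ell_i(s))$ is negative.*

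A test of price $p_i$ yields, in the limit, the reward $X_i(p_i)=u_i(p_i,U_{-i})+\sigma_i(p_i)\xi$, where the $U_j$ are independent and uniform on $P_j$. Set

$$
I_i(p_i,v)=\sup_{\lambda\ge0}\big\{\lambda v-\log \mathbb E e^{\lambda X_i(p_i)}\big\},\qquad \theta_i(p_i,v)=1-cI_i(p_i,v).
$$

Roughly $K^{\theta_i(p_i,v)}$ prices near $p_i$ finish the tests with estimates above $v$. The Gaussian term keeps the optimal $\lambda$ locally bounded, so these functions are continuous.

Let $d_i=\max_{p_i}\mathbb E X_i(p_i)$. For $v\ge d_i$, the function $\max_{p_i}\theta_i(p_i,v)$ decreases strictly from $1$ to $-\infty$. For $\tau<1$ we can therefore define $m_i(\tau)>d_i$ and the *rarity* $\kappa_i$ by

$$
\max_{p_i}\theta_i(p_i,m_i(\tau))=\tau,\qquad \kappa_i(p_i,\tau)=\tau-\theta_i(p_i,m_i(\tau))\ge0 .
$$

After a firm has worked through its $K^\tau$ luckiest prices, its aspiration is about $m_i(\tau)$. A fraction of about $K^{-\kappa_i(p_i,\tau)}$ of those prices lie near $p_i$.

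**Definition 3.** At stage $\tau$, a price is *typical* if its rarity is zero. A profile $p$ *satisfies* firm $i$ if $u_i(p)\ge m_i(\tau)$. It is *reachable* if $\sum_i\kappa_i(p_i,\tau)\le\tau$.

Reachable profiles are those that $K^\tau$ rounds of independent search can be expected to approach.

## 4 Lock-in in General Games

The search should stop at the first reachable profile that satisfies everyone. The following conditions on a stage $\bar\tau\in(0,1)$ and a profile $p^*$ make this precise.

- **(C1)** For every $\tau\in[0,\bar\tau]$, each firm has a unique typical price $\hat p_i(\tau)$. No price satisfies a firm whose rivals all charge typical prices.
- **(C2)** $\kappa_i(p_i^*,\bar\tau)>0$ for all $i$, and $\sum_i\kappa_i(p_i^*,\bar\tau)=\bar\tau$.
- **(C3)** If $\tau\in[0,\bar\tau]$ and a reachable profile $p\ne\hat p(\tau)$ satisfies every firm with $p_i\ne\hat p_i(\tau)$, then $(\tau,p)=(\bar\tau,p^*)$.
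- **(C4)** Every neighborhood of $(\bar\tau,p^*)$ contains a pair $(\tau,p)$ with $\sum_i\kappa_i(p_i,\tau)<\tau$ and $u_i(p)>m_i(\tau)$ for all $i$.

**Theorem 1 (Lock-in).** *Under (C1)–(C4), explore-then-greedy firms lock in at $p^*$. The round $t_K$ of the last draw satisfies $\log t_K/\log K\to\bar\tau$ in probability. The same holds if the mean rewards depend on $K$ and converge uniformly to the $u_i$.*

The firms' searches are not in fact independent. A rejected price returns to the list at a position that depends on what rivals charged, and one firm's high price can make another pause. The proof shows that these effects do not change the exponents. It also shows that a long run near $p^*$ is, with high probability, permanent.

## 5 Linear Demand

### 5.1 Symmetric firms

Measure prices net of cost and let

$$R_i=p_i\,(A-p_i+b\bar p_{-i}+\sigma\xi_i),\qquad A>0,\quad 0<b<1,\quad \sigma>0.$$

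Then $\pi(p)=p(A-(1-b)p)$. The Nash price is $p^N=A/(2-b)$ and the monopoly price is $p^M=A/(2-2b)$. All firms test an interval $[p_-,p_+]$ with $0<p_-\le p^N<p_+$ and midpoint $p_0$. The best expected profit against testing rivals is $d=(A+bp_0)^2/4$. Put $p^\dagger=\min\{p^M,p_+\}$ and define

$$
I(z)=\sup_{\lambda\ge0}\big\{\lambda z-\log\mathbb E e^{\lambda(b\bar U_{-i}+\sigma\xi)}\big\},\qquad
F(p)=nI(bp)-(n-1)I\big(2\sqrt{\pi(p)}-A\big).
$$

**Theorem 2 (The price formula).** *The function $F$ is positive and strictly increasing on $\{p\in(p^N,p^\dagger]:\pi(p)>d\}$. If $p^*$ is in this set and $cF(p^*)=1$, then all firms lock in at the price $p^*$.*

When tests are centered on the Nash price, the restriction $\pi(p)>d$ is automatic. Write

$$\bar\sigma^2=\sigma^2+\frac{b^2(p_+-p_-)^2}{12(n-1)}$$

for the variance of demand in a test.

**Proposition 1 (Centered tests).** *Let $p_0=p^N$ and $c^*=1/F(p^\dagger)$. For every $c\ge c^*$, the firms lock in at a price $p^*(c)>p^N$. Moreover:*

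1. *The price $p^*(c)$ decreases continuously from $p^\dagger$ at $c=c^*$ toward $p^N$.*
2. *It is strictly increasing in $\sigma$, over the values of $\sigma$ for which $c\ge c^*$.*
3. *As $c\to\infty$,*
$$p^*(c)-p^N\sim\frac{\bar\sigma}{b}\sqrt{\frac2c},\qquad \frac{\pi(p^*(c))-\pi(p^N)}{m_i(0)-\pi(p^N)}\to1 .$$
4. *Any fixed $c>0$ exceeds $c^*$ for all large $n$, and as $n\to\infty$,*
$$p^*(c)-p^N\sim\left(\frac{\sigma^2p^N}{c\,b\,(1-b/2)^2\,n}\right)^{1/3}.$$

The limits in $c$ and $n$ are taken after the limit in $K$. In part 3, $m_i(0)$ is the limit of a firm's highest estimate at the end of the tests, while $\pi(p^N)$ is the most that any price truly earned in them. This is the sense in which the winner's curse fulfills itself.

For example, take $n=2$, $A=1$, $b=\sigma=1/2$ and the interval $[1/3,1]$. The Nash price is $2/3$. The formula gives the monopoly price $1$ at $c^*\approx10.6$, and about $0.85$ at $c=40$.

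### 5.2 Asymmetric firms

Consider a duopoly with $R_i=p_i(A_i-p_i+b_ip_j+\sigma_i\xi_i)$, where $A_i,\sigma_i>0$ and $0<b_i<1$. Each firm tests an interval of positive prices centered on its own Nash price $p_i^N$. Let $\bar\sigma_i^2$ be the variance of $b_iU_j+\sigma_i\xi$.

**Proposition 2 (Asymmetric duopoly).** *Suppose $b_1\bar\sigma_2<2\bar\sigma_1$ and $b_2\bar\sigma_1<2\bar\sigma_2$. For all sufficiently large $c$, the firms lock in at a profile $p^*(c)$ with both prices above Nash. As $c\to\infty$,*

$$p_i^*(c)-p_i^N\sim\frac{\bar\sigma_j}{b_j}\sqrt{\frac2c}\qquad(j\ne i).$$

A firm's overcharge is set by its *rival's* estimation error. To first order, it raises its price by the amount that makes the rival's overestimate come true.

## 6 Discussion

In our model the tests have no synchronicity. Coordination arises afterward, because disappointed firms keep searching and satisfied firms stop.

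### 6.1 Extensions

The same mechanism operates in a Prisoner's Dilemma with many levels of cooperation.

**Proposition 3.** *Let $u_i(x)=g\bar x_{-i}-hx_i$ on $[-1,1]^n$, with $g>2h>0$ and $\sigma_i\equiv\sigma$. Let $I$ be the upper-tail rate function of $g\bar U_{-i}+\sigma\xi$. If $x^*\in(h/(g-h),1]$ and*

$$c\,\big[nI(gx^*)-(n-1)I((g-h)x^*-h)\big]=1,$$

*then all firms lock in at $x^*$, although $-1$ is strictly dominant.*

This game is the local form of a symmetric market with continuously differentiable profits, such as a logit market. Take a common price at which the own-price derivative of profit is $-h$ and the cross-price derivatives sum to $g>2h>0$. Let firms test within $\omega_K\to0$ of it, with profit noise of standard deviation $\sigma\omega_K$. The rescaled rewards converge uniformly to those of Proposition 3, so the last sentence of Theorem 1 applies.

### 6.2 Policy implications

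**Independent tests do not certify competition.** Under Proposition 1, an auditor could confirm that the tests were independently randomized, centered on the competitive price, and blind to rivals. Prices would still lock in above Nash.

**Noise can raise prices.** Noise breaks the lockstep of deterministic learners. Here it inflates the profit that each firm expects, and the firms search until they obtain it.

**Longer tests and entry help slowly.** Asymptotically, halving the overcharge in Proposition 1 takes four times as much testing or eight times as many firms. For this algorithm, that quantifies the conjecture of DPS that more competitors weaken naive collusion.

### 6.3 Future work

**Shorter tests.** For $c<c^*$, the joint-profit maximum is reachable with room to spare, so (C2) fails. We expect lock-in at $p^\dagger$ but have not proved it.

**Timing and continued exploration.** We assume, as DPS do for this algorithm, that tests end together and exploration then stops. Staggered tests and renewed testing are outside our results.

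**Finite grids.** We give no rate of convergence in $K$, and convergence may be slow.

## References

Asker, J., Fershtman, C., & Pakes, A. (2022). Artificial intelligence, algorithm design, and pricing. *AEA Papers and Proceedings, 112*.

Baek, J., Farias, V. F., & Wu, F. (2026). Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064.

Banchio, M., & Mantegazza, G. (2023). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Bayati, M., Hamidi, N., Johari, R., & Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Bichler, M., Durmann, J., & Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

Calvano, E., Calzolari, G., Denicolò, V., & Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review, 110*.

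Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B, 24*.

Douglas, C., Provost, F., & Sundararajan, A. (2024). The illusion of collusion. arXiv:2411.16574, version of February 2026.

Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research, 7*.

Gilboa, I., & Schmeidler, D. (1996). Case-based optimization. *Games and Economic Behavior, 15*.

Hansen, K. T., Misra, K., & Pai, M. M. (2021). Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science, 40*.

Karandikar, R., Mookherjee, D., Ray, D., & Vega-Redondo, F. (1998). Evolving aspirations and cooperation. *Journal of Economic Theory, 80*.

Lambin, X. (2024). Less than meets the eye: Simultaneous experiments as a source of algorithmic seeming collusion. Working paper.

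Lawler, G. F., & Limic, V. (2010). *Random walk: A modern introduction*. Cambridge University Press.

Light, B., & Wang, W. (2026). Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

Smith, J. E., & Winkler, R. L. (2006). The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science, 52*.

Stimpson, J. L., Goodrich, M. A., & Walters, L. C. (2001). Satisficing and learning cooperation in the prisoner's dilemma. *Proceedings of IJCAI*.

Wu, Y., & Zeevi, A. (2026). Oblivious learning and collusive pricing. arXiv:2606.05363.

## Appendix: Supplemental Proofs

Write $\Lambda=\log K$ and $\tau_t=\log t/\Lambda$, and take $K$ large. Constants $C$ do not depend on $K$ or $t$ and may change from line to line. Terms $o(1)$ have deterministic bounds that are uniform over rounds and prices. The *design* is the list of all prices charged in the tests. A price is *used* once it has been charged in a greedy round. Let $S_i(t)$ be the surplus of the stay in progress at the start of round $t$, so $S_i(t)=0$ at a draw.

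### A.1 Proof of Lemma 1

At the draw, the chosen price $a$ has estimate $\ell_i(s)$ and all other estimates are smaller. Those estimates do not change while $a$ is charged, and

$$N_{i,a}(t)\big(V_{i,a}(t)-\ell_i(s)\big)=\sum_{k=s}^{t-1}(R_{i,k}-\ell_i(s)).$$

While this sum is nonnegative, $a$ remains greedy and the aspiration is unchanged. When it turns negative, every estimate is below $\ell_i(s)$, so the firm draws. ∎

### A.2 The law of a draw

Let $\mathcal F_t$ be generated by the design and by all prices, aspirations and surpluses through round $t$. Let $\mathcal F_t^-$ be the same without the prices of round $t$. Neither reveals how far a rejected price's estimate fell.

Write $V_{i,a}(t)=\mu_a+\nu_a\xi_a$ as follows. For an unused price, $\xi_a$ is the normalized sum of its test shocks and $\nu_a=\sigma_i(a)/\sqrt r$. For a used price, $\xi_a$ is the shock at its latest play and $\nu_a=\sigma_i(a)/N_{i,a}(t)$. In both cases $\mu_a$ and $\nu_a$ are $\mathcal F_{t-1}$-measurable. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

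**Lemma 2.** *Given $\mathcal F_t^-$, the firms that draw at $t$ choose independently. Firm $i$ chooses $a$ with probability proportional to the weight*

$$w_a=\frac{\phi(z_a)}{\nu_a\Phi(z_a)},\qquad z_a=\frac{\ell_i(t)-\mu_a}{\nu_a}.$$

*Proof.* We show by induction that, given $\mathcal F_t$, the estimates of the prices not charged at $t$ are independent across prices and firms, with laws $N(\mu_a,\nu_a^2)$ conditioned to lie below $\ell_i(t)$.

Given the design, the initial estimates are independent Gaussians. After any round, the new estimate of each price just charged is a further independent Gaussian. Reveal whether it is below the aspiration, and reveal its value if it is not. For a firm that draws, all estimates are now independent Gaussians truncated at the old aspiration, or untruncated if $t=1$.

Let $f_a$ and $F_a$ be their untruncated densities and distribution functions. The density of the event that the maximum is $v$ and is attained at $a$ is proportional to $(f_a(v)/F_a(v))\prod_{a'}F_{a'}(v)$. This gives the weights. Given $v$ and $a$, the other estimates are independent and truncated at $v$, which completes the induction. ∎

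Let $\rho_a(v)=\Pr(V_{i,a}(1)\ge v\mid\text{design})$. The Mills ratio bounds $\tfrac12\le\phi(x)/(1-\Phi(x))\le1+x$ for $x\ge0$ give

$$\frac{\phi(z)}{\Phi(z)}\le1+\max\{-z,0\},\qquad \frac12\le\frac{\phi(z)}{\Phi(z)(1-\Phi(z))}\le2(1+|z|).$$

At a draw, $z_a\ge\xi_a$ for all $a$. For an unused price, $\mu_a$ is bounded and $1/\nu_a$ is of order $\sqrt\Lambda$. So if $v=\ell_i(t)$ lies in a fixed bounded set and all $|\xi_a|\le4\sqrt\Lambda$, then

$$
\rho_a(v)\le w_a\le C\Lambda\rho_a(v)\quad(a\text{ unused}),\qquad w_a\le C\Lambda N_{i,a}(t)\quad(a\text{ used}). \tag{1}
$$

### A.3 Counting lucky prices

For a nondegenerate closed interval $B\subseteq P_i$, let $\theta_i(B,v)$ be the maximum of $\theta_i(\cdot,v)$ on $B$. Let $\kappa_i(B,\tau)$ be the minimum of $\kappa_i(\cdot,\tau)$ on $B$. Summing over grid prices, put

$$M_i(B,v)=\sum_{a\in B}\mathbf 1\{V_{i,a}(1)\ge v\},\qquad Q_i(B,v)=\sum_{a\in B}\rho_a(v)\,\mathbf 1\{V_{i,a}(1)\le v\}.$$

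**Lemma 3.** *Fix $B$, a compact interval of levels in $(d_i,\infty)$, and $x>0$. With high probability the following holds for all levels $v$ in that interval. Both $M_i(B,v)$ and $Q_i(B,v)$ are at most $K^{\theta_i(B,v)+x}$. If $\theta_i(B,v)\ge x$, both are at least $K^{\theta_i(B,v)-x}$.*

*Proof.* Cover the levels by finitely many intervals $[v_1,v_2]$ of small length $\Delta$. By uniform continuity, it suffices to treat one of them with an error in the exponent that vanishes with $\Delta$.

The $r$ test rewards of a fixed price $a$ are i.i.d. Their log moment generating function differs from that of $X_i(a)$ by $o(1)$, uniformly in $a$ and in bounded $\lambda$. This remains true when mean rewards converge uniformly to $u_i$. By Chernoff's bound, $M_i(B,v_1)$ and $\sum_{a\in B}\rho_a(v_1)$ have expectation at most $K^{\theta_i(B,v_1)+o(1)}$. They dominate $M_i(B,v)$ and $Q_i(B,v)$ on $[v_1,v_2]$, so Markov's inequality gives the upper bounds.

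From below, $M_i(B,v)$ and $Q_i(B,v)$ are at least $\sum_{a\in B}\chi_a$, with $\chi_a=\mathbf 1\{V_{i,a}(1)\ge v_2\}$ and $\chi_a=\rho_a(v_2)\mathbf 1\{V_{i,a}(1)\le v_1\}$ respectively. Conditioning on the design shows, in both cases, that

$$\mathbb E\chi_a\ge\tfrac12\Pr\big(\mu_a\le v_1,\ V_{i,a}(1)\ge v_2\big).$$

Tilt the test rewards exponentially so that their mean is $v_2+\Delta$. The tilt $\lambda$ is bounded. It is also bounded away from zero, because the levels are bounded away from $d_i$ and the tilted variances are bounded. The shocks now contribute $\lambda\sigma_i(a)^2$ to the mean, which exceeds $3\Delta$ for small $\Delta$. Hence $\mu_a$ has tilted mean below $v_1-\Delta$.

By Chebyshev's inequality, the event $\{\mu_a\le v_1,\ v_2\le V_{i,a}(1)\le v_2+2\Delta\}$ has tilted probability tending to one. Undoing the tilt gives $\mathbb E\chi_a\ge K^{-cI_i(a,v_2+\Delta)-C\Delta-o(1)}$. A fixed fraction of the grid lies in $B$ within $\Delta$ of a maximizer of $\theta_i(\cdot,v_2)$ on $B$. So $\sum_a\mathbb E\chi_a$ has the required exponent, and it tends to infinity.

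In one pass, a rival's prices in the tests of two distinct prices $a,a'$ form a uniform pair of distinct grid points. The joint law of the two prices' data therefore has density at most $(K/(K-1))^{(n-1)r}=1+o(1)$ with respect to the product law. Thus $\mathbb E\chi_a\chi_{a'}\le(1+o(1))\mathbb E\chi_a\mathbb E\chi_{a'}$. Since $0\le\chi_a\le1$, Chebyshev's inequality gives the lower bounds. ∎

For finitely many intervals $B$, we may let $x$ tend to zero slowly in Lemma 3. We use it in that form.

### A.4 Uniform margins

**Lemma 4.** *There are $\eta,\delta>0$ with $\bar\tau+\delta<1$ and $\min_i\kappa_i(p_i^*,\bar\tau)>2\delta$ such that the following hold for $\tau\in[0,\bar\tau+\delta]$. Call a price* ordinary *if its rarity is at most $2\delta$.*

*(a) If all rivals of $i$ charge ordinary prices, then $u_i\le m_i(\tau)-2\eta$.*

*(b) Let $D$ be a nonempty proper set of firms with $\sum_{i\in D}\kappa_i(p_i,\tau)\le\tau+\delta$. Then there is $i\in D$ such that $u_i\le m_i(\tau)-2\eta$ for all ordinary prices of the firms outside $D$.*

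*(c) Each $\sigma_i$ varies by at most $\eta/2$ over the ordinary prices.*

*(d) For each open neighborhood $\mathcal N$ of $(\bar\tau,p^*)$ there is $\zeta\in(0,\min\{\eta,\delta\})$ with this property. If $\tau\le\bar\tau+\zeta$, $\sum_i\kappa_i(p_i,\tau)\le\tau+\zeta$ and $(\tau,p)\notin\mathcal N$, then $u_i(p)\le m_i(\tau)-2\zeta$ for some $i$.*

*Proof.* Suppose (b) fails along $\eta=\delta\to0$. Pass to a subsequence on which $D$ is fixed and $(\tau,p_D)$ converges. The limit has $\tau\le\bar\tau$, so ordinary prices converge to the unique typical prices. The profile $(p_D,\hat p_{-D}(\tau))$ is then reachable and satisfies every firm in $D$. By (C1) it differs from $\hat p(\tau)$. By (C3) it equals $p^*$ and $\tau=\bar\tau$. It contains a typical price, contradicting (C2).

A failure of (a) contradicts (C1) in the same way. Both statements persist when $\eta$ and $\delta$ decrease. Fix $\eta$ and decrease $\delta$ to obtain (c), again by uniqueness of typical prices, and the two stated inequalities. A failure of (d) along $\zeta\to0$ gives a reachable pair outside $\mathcal N$ that satisfies everyone and has $\tau\le\bar\tau$. This contradicts (C1) or (C3). ∎

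### A.5 Proof of Theorem 1

**Step 1: Constants and terminology.** Take $\eta,\delta$ from Lemma 4 and set

$$\gamma=\delta/100,\qquad W=\lceil K^\gamma\rceil,\qquad L=\lceil10/\delta\rceil .$$

Let $\mathcal N$ be any open neighborhood of $(\bar\tau,p^*)$ on which all $\kappa_i>2\delta$ and $|\sum_i\kappa_i-\tau|<\gamma/10$. Every small enough neighborhood qualifies, by (C2). Take $\zeta$ from Lemma 4(d).

By (C4), choose $(\tau',p')$ with $|\tau'-\bar\tau|<\zeta$, nondegenerate closed intervals $B_i'\ni p_i'$, and $\alpha>0$ such that

$$\sum_i\kappa_i(p_i',\tau')\le\tau'-2\alpha,\qquad u_i\ge m_i(\tau')+3\alpha\ \text{ on }\textstyle\prod_jB_j'. \tag{2}$$

Put $T=\lfloor K^{\tau'}\rfloor$. Note that $3\delta<\tau'<\bar\tau+\delta<1$. Choose $\epsilon>0$ with $3n\epsilon<\min\{\zeta,\gamma/10\}$. Divide each $P_i$ into finitely many intervals, called *cells*, on which $\kappa_i(\cdot,\tau)$ varies by less than $\epsilon$ for every $\tau\in[0,\bar\tau+\delta]$.

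A draw of price $a$ at round $t$ is *rare* if $\kappa_i(a,\tau_t)>\delta$, and so is the stay it begins. A *segment* is a maximal interval of rounds with the same set of rare stays in progress. A segment that starts at $t$ is *critical* if all $n$ stays are rare and $(\tau_t,p(t))\in\mathcal N$.

We show that, with high probability, some critical segment starts by round $T$ and lasts forever. Its first round is then the last draw. Since $\mathcal N$ can be arbitrarily small, this proves the theorem.

**Step 2: Likely events.** Call a draw by firm $i$ at $t\in[K^{\delta/2},T]$ *regular* if its law given $\mathcal F_t^-$ satisfies

$$
\Pr(a)\le W^4/t\ \text{ for each price }a,\qquad \Pr(B)\le K^{\epsilon-\kappa_i(B,\tau_t)}+W^4/t\ \text{ for each cell }B. \tag{3}
$$

A regular draw is rare with probability at most $K^{-\delta/3}$. Whether a firm makes a regular draw at $t$ is $\mathcal F_t^-$-measurable. By Lemma 2 and successive conditioning, these bounds multiply across distinct pairs of firm and round.

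Each of the following events has high probability.

**(E0)** *Lemma 3 holds for the cells, the $B_i'$ and the $P_i$, at levels in $[m_i(\bar\tau+\delta),m_i(-1)]$.*

**(E1)** *For every firm and price, the shocks in any $k$ consecutive plays among its first $K$ plays sum to at most $4\sqrt{k\Lambda}$ in absolute value.*

The shocks at successive plays of a price are i.i.d., after extending the sequence independently if it is finite. So the failure probability is at most $2nK^3K^{-8}$. Since $r+T<K$, this event covers all plays through round $T$.

**(E2)** *No interval of $W^2$ rounds contains $L$ regular rare draws, and there are at most $TK^{-\delta/4}$ such draws in all.*

The first claim fails with probability at most $K(nW^2K^{-\delta/3})^L\to0$. The second follows from Markov's inequality.

**(E3)** *For no firm and price $a$ are there $L$ disjoint pairs of regular draws, each consisting of a draw of $a$ and a rival's rare draw at most $W^2$ rounds apart.*

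The failure probability is at most $nK\big(3nW^2K^{-\delta/3}\sum_{t\le T}W^4/t\big)^L\to0$.

**(E4)** *If $t\le T$ and the firms in a set $D$ with $|D|\ge2$ make regular rare draws $p_i$ during $[t-\Lambda^2,t]$, then $\sum_{i\in D}\kappa_i(p_i,\tau_t)\le\tau_t+\zeta$.*

Only $t\ge K^{\delta/2}$ matters. For cells $B_i$ put $\tilde\kappa_i=\min\{\kappa_i(B_i,\tau_t),\tau_t-4\gamma\}$. By (3), the probability that each $i\in D$ makes a regular draw in $B_i$ during this interval is at most

$$K^{\,n\epsilon-\sum_{i\in D}\tilde\kappa_i+o(1)}. \tag{4}$$

If $\sum\tilde\kappa_i\ge\tau_t+2n\epsilon$, this is at most $K^{-n\epsilon+o(1)}/t$, whose sum over $t$, $D$ and cells tends to zero. So we may assume $\sum\tilde\kappa_i<\tau_t+2n\epsilon$. For rare draws each $\tilde\kappa_i\ge\delta/3$. Since $|D|\ge2$, each $\tilde\kappa_i$ is then below $\tau_t-4\gamma$, and so equals $\kappa_i(B_i,\tau_t)$. Hence $\sum\kappa_i(p_i,\tau_t)\le\tau_t+3n\epsilon$.

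**(E5)** *Fewer than $W^{1/4}$ critical segments start at a round $t\le T$ with all their stays begun by regular draws in $[t-\Lambda^2,t]$.*

On $\mathcal N$ each $\kappa_i<\tau-\delta$. The relevant cells therefore have $\tilde\kappa_i=\kappa_i(B_i,\tau_t)$ and $\sum\tilde\kappa_i\ge\tau_t-\gamma/10-n\epsilon$. By (4), the expected number is at most $K^{\gamma/10+2n\epsilon+o(1)}=o(W^{1/4})$.

**(E6)** *Each of the first $W^{1/4}$ critical segments has two properties. No regular rare draw occurs in the $W^2$ rounds after its first round. If it starts with all surpluses at most $\Lambda^2$, it lasts either fewer than $W$ rounds or forever.*

These segments start at stopping times. The first property therefore fails with probability at most $nW^{9/4}K^{-\delta/3}\to0$.

For the second, let $\varrho$ be the first time a unit-variance Gaussian walk from $x\ge0$ becomes negative. With zero drift, the gambler's ruin estimate gives $\Pr(\varrho\ge W)\le C(1+x)/\sqrt W$ (Lawler and Limic, 2010, Section 5.1). The same bound holds for $\Pr(W\le\varrho<\infty)$ under every drift. For negative drift this follows by coupling. For positive drift, the likelihood ratio against zero drift is at most one on $\{\varrho=k\}$, because the walk ends below its starting point.

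A critical segment ends when one of $n$ Gaussian surplus walks becomes negative. So the second property fails with probability at most $CW^{1/4}\Lambda^2/\sqrt W\to0$.

Next, call $t\in[T/2,T]$ an *opportunity* if all firms draw at $t$, all $\ell_i(t)\le m_i(\tau')+\alpha$, and $\Pr(p(t)\in\prod_iB_i'\mid\mathcal F_t^-)\ge K^\alpha/T$.

**(E7)** *There are at most $TK^{-\alpha/2}$ opportunities.*

If the draws at an opportunity land in $\prod_iB_i'$, then by (2) the surpluses are independent walks with drift at least $\alpha$. With probability bounded away from zero, none ever becomes negative. Thus, given $\mathcal F_t^-$, an opportunity is the last round with a draw with probability at least $K^\alpha/(CT)$. There is at most one last round. So the expected number of opportunities is at most $CTK^{-\alpha}$, and Markov's inequality applies.

Finally, let $\hat\sigma_i$ be the value of $\sigma_i$ at some price that is typical at $\tau'$. Put

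$$G_{i,k}=\hat\sigma_i\xi_{i,k}+\tfrac\eta2|\xi_{i,k}|-\eta,$$

extending the shocks independently to all integers $k$. Call $t$ *calm* if $\sum_{k=s}^{t-1}G_{i,k}<0$ for all $s<t$ and all $i$.

**(E8)** *At least a fixed positive fraction of the rounds in $[T/2,T]$ are calm.*

The $G_{i,k}$ form $n$ independent i.i.d. sequences with negative means. So a round is calm with positive probability, and the ergodic theorem applies.

The rest of the proof is deterministic. Assume (E0)–(E8), and suppose for a contradiction that no critical segment starting by $T$ lasts forever.

**Step 3: The induction hypothesis.** Fewer than $t$ prices are used before round $t$. So $\ell_i(t)$ is at least the $t$-th largest initial estimate, and (E0) gives $\ell_i(t)\ge m_i(\tau_t)-o(1)$ for $t\le T$.

Every price used through round $t$ has initial estimate at least $\ell_i(t)$. Applying (E0) to its cell shows that its rarity at $\tau_t$ is at most $\tau_t+\epsilon+o(1)$. In particular, no rare draw occurs before round $K^{3\delta/4}$.

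We prove the following statement by induction on $t\le T$.

> **H($t$).** For every $s\le t$, each firm uses at least $s/\Lambda^2$ distinct prices in rounds $1,\dots,s$. Every draw in $[K^{\delta/2},t]$ is regular.

H(1) is immediate. Assume H($t$). Steps 4 and 5 concern only rounds up to $t$, with intervals truncated there.

By (E0), no initial estimate reaches $m_i(-1)$. Also $M_i(P_i,\ell_i(s))\ge s/\Lambda^2$. The upper bound in (E0), with the lower bound above, yields

$$\ell_i(s)=m_i(\tau_s)+o(1)\qquad(s\le t). \tag{5}$$

The aspiration is constant during a stay, and $m_i$ is continuous and strictly decreasing. So $\tau_s$ changes by $o(1)$ during any stay, and the price in a stay that is not rare remains ordinary. A firm's *drift*, its mean reward minus its aspiration, equals $u_i(p(s))-m_i(\tau_s)+o(1)$.

**Step 4: Rare draws have short effects.** Let $Y(s)$ be $\Lambda$ plus the largest surplus plus the largest age of a stay in progress at $s$. Event (E1) has two consequences.

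- In $k$ rounds, $Y$ grows by at most $C(k+\Lambda)$.
- A stay with surplus $S$ cannot survive more than $C(S+\Lambda)$ further consecutive rounds of drift at most $-\zeta$.

Call a round *settled* if no rare stay is in progress and every stay in progress began in the current segment. Without rare stays, all drifts are at most $-\eta$ by Lemma 4(a). So $Y\le C\Lambda$ at a settled round and at the next round.

A *burst* is a maximal interval of unsettled rounds. Round 1 is settled. Each burst therefore begins with a rare draw and with $Y\le C\Lambda$.

Consider a noncritical segment that starts at a round $s$ of a burst. If it has two or more rare stays, suppose their rarities at $\tau_s$ sum to at most $\tau_s+\zeta$. We claim that it occupies at most $CY(s)$ rounds of the burst, and so multiplies $Y$ by at most $C$.

- If it has no rare stay, all drifts are at most $-\eta$. It ends or reaches a settled round within $CY(s)$ rounds.
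- If it has rare stays, one fixed firm in a rare stay has drift at most $-\zeta$ throughout. This follows from Lemma 4(a) for one rare stay, (d) for $n$ of them, and (b) otherwise. That stay, and hence the segment, cannot continue for more than $CY(s)$ rounds under this drift.

Now treat the bursts in order, following each until its first critical segment, if any. For $j\le2L$, its $j$-th segment starts with $Y\le C^j\Lambda\le\Lambda^2$. This follows by induction on $j$, since (E4) supplies the condition on rarities at each step. These segments all start within $C\Lambda$ rounds. Each starts when a rare stay begins or has just ended, so by (E2) there are fewer than $2L$ of them. Hence the burst ends within $C\Lambda$ rounds, unless it first reaches a critical segment with $Y\le\Lambda^2$.

Such a critical segment is of the kind counted in (E5), as were all earlier ones. So (E6) applies. The segment lasts fewer than $W$ rounds, and no rare draw occurs in the $W^2$ rounds after its start. At most $n$ further segments follow in that time. Their rare prices form proper subsets of the critical profile, so their rarities sum to at most $\tau_s+\gamma/10-2\delta+o(1)<\tau_s$. The claim applies to each, and the burst ends within $CW$ rounds without another critical segment.

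In summary, fewer than $W^{1/4}$ bursts contain a critical segment. These *long* bursts last at most $CW$ rounds, and all others last at most $C\Lambda$ rounds.

**Step 5: No price is charged often.** Fix a firm $i$ and a price $a$. Call a play of $a$ *exposed* if some rival is in a rare stay. Unexposed plays have drift at most $-\eta$.

Each burst with an exposed play of $a$ supplies a pair of regular draws as in (E3). Different bursts supply disjoint pairs, because a stay containing an exposed round ends before the next settled round. So the number $E$ of exposed plays is at most $C\Lambda$ if $a$ is never charged in a long burst, and at most $CW$ otherwise.

Divide the bounded range of aspirations into intervals $[v,v+\eta/4)$. Suppose $a$ is charged $k+1$ times while the aspiration lies in one such interval, and had been charged $N$ times before. The first of these plays is a draw, so its estimate is then below $v+\eta/4$. At the last play its estimate is at least $v$. Summing $R_i-v$ over the first $k$ plays and using (E1) gives

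$$0\le\tfrac14\eta N-\tfrac34\eta k+CE+C\sqrt{k\Lambda}.$$

Thus $k\le C(N+E+\Lambda)$. There are boundedly many intervals and the initial count is $r$, so $N_{i,a}(t+1)\le C(\Lambda+E)$.

All counts are therefore at most $C\Lambda$, except for at most $CW^{5/4}$ prices whose counts are at most $CW$. The exceptional counts total at most $W^3$. Exceptions exist only if $t\ge K^{3\delta/4}$, in which case $W^3=o(t)$.

**Step 6: Closing the induction.** Let $s=t+1\le T$. By Step 5, each firm has used at least $t/(C\Lambda)\ge s/\Lambda^2$ prices. This is the first part of H($s$), and it gives (5) at $s$.

Suppose firm $i$ draws at $s\ge K^{\delta/2}$, and put $v=\ell_i(s)$. Its unused prices are exactly those with initial estimate at most $v$. By (1), (E0) and Step 5, the weight of a cell $B$, or of $B=P_i$, is at most

$$C\Lambda Q_i(B,v)+C\Lambda^2M_i(B,v)+C\Lambda W^3\le K^{\tau_s-\kappa_i(B,\tau_s)+o(1)}+C\Lambda W^3 .$$

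Each single price has weight at most $C\Lambda W$. The total weight is at least $Q_i(P_i,v)\ge K^{\tau_s-o(1)}$. Lemma 2 now gives (3), so H($s$) holds.

If $s\in[T/2,T]$, the same bounds show that the total weight is at most $K^{\tau'+o(1)}$. The weight of $B_i'$ is at least $Q_i(B_i',v)\ge K^{\tau'-\kappa_i(p_i',\tau')-o(1)}$, where the exponent is positive by (2). So firm $i$ draws from $B_i'$ with probability at least $K^{-\kappa_i(p_i',\tau')-o(1)}$. By (2) and (5), every round in $[T/2,T]$ at which all firms draw is an opportunity.

**Step 7: The contradiction.** We now have H($T$). By (E2) and Step 4, at most $CWTK^{-\delta/4}=o(T)$ rounds up to $T$ are unsettled. By (E8), a positive fraction of the rounds $t\in[T/2,T]$ are calm and follow a settled round.

Take such a $t$ and any firm $i$. Its stay in progress at $t-1$ has drift at most $-\eta$ throughout, at a price that is ordinary at $\tau'$. By Lemma 4(c), each surplus increment in that stay is at most $G_{i,k}$. Since $t$ is calm, their sum is negative, and the firm draws at $t$.

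So a positive fraction of the rounds in $[T/2,T]$ are opportunities. This contradicts (E7). ∎

### A.6 Proof of Theorem 2

The function $I$ vanishes up to $bp_0$. Beyond that point it is smooth, strictly increasing and strictly convex. Put

$$z_v(p)=v/p+p-A=2\sqrt v-A+(p-\sqrt v)^2/p .$$

Then $I_i(p,v)=I(z_v(p))$. Firm $i$ earns at least $v$ exactly when $z_v(p_i)\le b\bar p_{-i}$. For $v>d$ we have $z_v>bp_0$. If also $\sqrt v>p^N$, the unique typical price at level $v=m_i(\tau)$ is $\hat p=\min\{\sqrt v,p_+\}$, and

$$\sum_i\kappa_i(p_i,\tau)-\tau=c\Big[\sum_iI(z_v(p_i))-(n-1)I(z_v(\hat p))\Big]-1. \tag{6}$$

For $p\in(p^N,p^M]$ we have $p^N<\sqrt{\pi(p)}<p$ and $z_{\pi(p)}(p)=bp>2\sqrt{\pi(p)}-A$. Also $0\le\pi'(p)\le bp^N$, so the derivative of $2\sqrt{\pi(p)}$ lies in $[0,b]$. Convexity of $I$ now shows that $F>0$ and $F'\ge bI'(bp)>0$ wherever $\pi(p)>d$. At level $v=\pi(p)$ and the common price $p$, the right side of (6) is $cF(p)-1$.

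Set $\bar\tau=1-cI(2\sqrt{\pi(p^*)}-A)<1$, so that $m_i(\bar\tau)=\pi(p^*)$. The price $p^*$ is not typical and $cF(p^*)=1$. This gives (C2), and hence $\bar\tau>0$.

Let $\tau\le\bar\tau$, so $v\ge\pi(p^*)$. Against rival prices at most $\hat p$, a firm earns at most $(A+b\sqrt v)^2/4<v$. This gives (C1).

For (C3), take a profile as in that condition. Some firm is satisfied, so some firm $j$ has $p_j>\hat p$. Firm $j$ is satisfied by assumption. Any firm $i$ charging $\hat p$ is then satisfied too, because

$$z_v(\hat p)\le z_v(p_j)\le b\bar p_{-j}\le b\bar p_{-i}.$$

So all firms are satisfied. Let $q$ be their average price. Convexity of $z_v$ gives $z_v(q)\le bq$, that is, $\pi(q)\ge v$. Hence there is $q_v\in[p^*,p^M]$ with $\pi(q_v)=v$ and $\sqrt v<q_v\le q$. In particular $\hat p=\sqrt v$. Jensen's inequality and monotonicity give

$$\frac1n\sum_iI(z_v(p_i))\ge I(z_v(q))\ge I(bq_v).$$

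So (6) is at least $cF(q_v)-1\ge0$. Reachability forces equality throughout. Then $q=q_v=p^*$ and $\tau=\bar\tau$, and strict convexity makes all prices equal. This proves (C3).

For (C4), take a common price $p$ slightly below $p^*$. At level $\pi(p)$, expression (6) is negative. Lowering the level slightly keeps it negative and satisfies every firm strictly. Theorem 1 applies. ∎

### A.7 Proof of Proposition 1

Here $d=\pi(p^N)$ and $F(p^N)=0$. Lock-in and part 1 follow from Theorem 2.

Put $z_0=2\sqrt{\pi(p)}-A$. Then

$$F(p)=\int_{bp^N}^{bp}I'(z)\,dz+(n-1)\int_{z_0}^{bp}I'(z)\,dz .$$

If $\psi$ is the log moment generating function of $b\bar U_{-i}$, then $I'(z)$ is the solution $\lambda$ of $\psi'(\lambda)+\sigma^2\lambda=z$. For $z>bp^N$ it decreases strictly in $\sigma$. So does $F(p)$, which proves part 2.

Let $x=p-p^N\downarrow0$. Then $bp-z_0=(p-\sqrt{\pi(p)})^2/p\sim(1-b/2)^2x^2/p^N$. Also $I'(z)\sim(z-bp^N)/\bar\sigma^2$, uniformly in $n$ because $b\bar U_{-i}$ is uniformly bounded. Therefore, uniformly in $n$,

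$$F(p)\sim\frac{b^2x^2}{2\bar\sigma^2}+(n-1)\frac{b(1-b/2)^2x^3}{\bar\sigma^2p^N}.$$

As $c\to\infty$, the first term dominates and gives the price in part 3. The profit gain is then asymptotic to $p^N\bar\sigma\sqrt{2/c}$, since $\pi'(p^N)=bp^N$. The equation $cI(2\sqrt{m_i(0)}-A)=1$ gives the same asymptotics for $m_i(0)-\pi(p^N)$.

As $n\to\infty$, we have $\bar\sigma\to\sigma$ and $F(p)\to\infty$ for each fixed $p\in(p^N,p^\dagger]$. So $c^*\to0$ and $x\to0$. The first term vanishes and the second tends to $1/c$, which gives part 4. ∎

### A.8 Proof of Proposition 2

In this proof, $I_i(z)$ denotes the upper-tail rate function of $b_iU_j+\sigma_i\xi$. That variable has mean $b_ip_j^N=2p_i^N-A_i$. Parametrize stages by $J=(1-\tau)/c\in(0,1/c]$, which is small when $c$ is large.

As in A.6, firm $i$'s aspiration is $y_i^2$ and its unique typical price is $y_i$, where $I_i(2y_i-A_i)=J$. Thus $y_i-p_i^N\sim\bar\sigma_i\sqrt{J/2}$. The hypothesis gives $b_iy_j<2y_i-A_i$ for small $J$, which is (C1). A profile as in (C3) must therefore satisfy both firms.

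A profile $q$ satisfies both firms exactly when $q\ge\Psi(q)$ coordinatewise, where

$$\Psi_j(q)=\big(2y_i-A_i+(q_i-y_i)^2/q_i\big)/b_i .$$

All values of $\Psi$ exceed $y$, and $\Psi$ is increasing on $\{q\ge y\}$. For small $J$ it is a contraction of a small fixed neighborhood of the Nash profile. Its iterates from $y$ therefore increase to a fixed point $p(J)>y$, which lies below every profile that satisfies both firms. This fixed point is differentiable in $J>0$, and $p(J)-y=O(\sqrt J)$.

Rarity increases strictly above $y_i$. So $p(J)$ uniquely minimizes total rarity among profiles that satisfy both firms. At $p(J)$ we have $\sum_i\kappa_i-\tau=c\,\Gamma(J)-1$, where

$$\Gamma(J)=I_1(b_1p_2(J))+I_2(b_2p_1(J))-J,\qquad J<\Gamma(J)=J+O(J^{3/2}).$$

Differentiating the fixed-point equations gives

$$b_ip_j'=2(y_i/p_i)\,y_i'+(1-y_i^2/p_i^2)\,p_i' .$$

The last coefficient is small and nonnegative, and $y_i'>0$. Hence both $p_i'>0$ and $b_ip_j'\ge2(y_i/p_i)y_i'$. Also $I_i'(b_ip_j)\ge I_i'(2y_i-A_i)=1/(2y_i')$. Therefore $\Gamma'\ge y_1/p_1+y_2/p_2-1>0$.

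There is thus a unique $\bar J\in(0,1/c)$ with $c\,\Gamma(\bar J)=1$. Conditions (C2) and (C3) hold with $\bar\tau=1-c\bar J$ and $p^*=p(\bar J)$. For (C4), take $p(J)$ with $J$ slightly below $\bar J$, and then increase the stage slightly. Theorem 1 gives lock-in. Finally, $c\bar J\to1$ and

$$b_i(p_j^*-p_j^N)=2(y_i-p_i^N)+O(\bar J)\sim\bar\sigma_i\sqrt{2/c}.\qquad∎$$

### A.9 Proof of Proposition 3

Here $I_i(x,v)=I(v+hx)$ and $d_i=h$. At every level $v>h$ the unique typical action is $-1$. Against typical rivals a firm earns at most $h-g<v$, so (C1) holds.

Let $F(x)=nI(gx)-(n-1)I((g-h)x-h)$. Convexity of $I$ makes $F$ strictly increasing for $x>h/(g-h)$. At the common action $x$ and level $(g-h)x$, we have $\sum_i\kappa_i-\tau=cF(x)-1$. Defining $\bar\tau$ by $m_i(\bar\tau)=(g-h)x^*$ gives (C2) and (C4), as in A.6.

A firm playing $-1$ earns at least as much as any other firm. So a profile as in (C3) satisfies everyone, and its average action is at least $v/(g-h)\ge x^*$. Jensen's inequality gives $\sum_i\kappa_i-\tau\ge cF(v/(g-h))-1\ge0$. By strict convexity, equality requires $v=(g-h)x^*$ and all actions equal to $x^*$. This is (C3), and Theorem 1 applies. ∎
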